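# The Worst-Case Price of Limited Replanning in Online Learning of STRIPS Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners of action models, such as OLAM, replan after every experiment. We determine how much of this replanning can be saved. We consider fully observable STRIPS domains with positive preconditions, $m$ operators grounded with distinct constants, and at most $n$ candidate atoms per operator. The learner may choose a new sequence of actions only $r$ times, and must return a model that is correct and integral from its final state. When $\log(nm)=o(\min\{n,m,nm/r\})$, this restriction multiplies the number of actions by $\theta^{(1+o(1))nm/r}$ in the worst case, for an explicit function $\theta$ of $r/m$. The base $\theta$ equals 5 up to $r\approx2.39m$ and then decreases towards 3. If negative effects are known to be preconditions, it starts at 4 instead. The upper bound holds for lifted domains without resets, and does not limit computation time. The lower bound holds for randomized learners, on propositional domains that OLAM, with shortest exploration plans, learns in polynomially many actions.

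## Introduction

An agent that learns a planning domain by acting has to produce its own training data. The OLAM algorithm (Lamanna et al. 2021) plans with its current model to a state where an experiment is informative, performs the experiment, and plans again. It terminates with a model that is correct and integral from the final state. Experimentally, it does much better than random exploration.

However, these results do not tell whether the interleaving of learning and planning is necessary. A carefully designed sequence of actions might be informative in every domain, or a few calls to the planner might do the work of many. This matters when each new plan has to be approved, or transmitted to a remote agent.

In this paper, we determine the worst-case price of choosing actions in only $r$ rounds. We work in the setting of OLAM: full observability, positive preconditions, and operators grounded with distinct constants. We count attempted actions, not computation. Let there be $m$ operators with at most $n$ candidate atoms each.

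First, we transform any deterministic learner that needs at most $T$ actions from every reachable state into an $r$-round learner that needs at most $r(m+1)\theta^{nm/r}T$ actions. Here $\theta\in(3,5]$ is an explicit function of $r/m$.

Second, we show that this base is optimal whenever $\log(nm)=o(\min\{n,m,nm/r\})$. The hard domains have polynomially many reachable states and no dead ends. OLAM learns them in polynomially many actions if it always takes a shortest plan to a nearest informative state.

The shape of $\theta$ reflects the structure of STRIPS. An atom can play five roles in an operator, so counting candidate domains suggests the base 5. This is the right answer only for $r\le(2.391\ldots)m$. A single successful execution leaves at most three roles per atom, and information revealed by one observation cannot be spread over several rounds. A learner with more rounds can exploit this to beat the counting bound.

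Two consequences hold when $\log(nm)=o(\min\{n,m\})$. A shortest action sequence that is informative enough for all propositional domains has length $5^{(1+o(1))nm}$, for the worst initial state. Moreover, $\Theta(nm/\log(nm))$ rounds are necessary and sufficient to keep the overhead polynomial.

## Related work

Lamanna et al. (2021) prove termination, correctness and integrity of OLAM, but give no lower bound. Aineto and Scala (2024) describe the version space of action models consistent with given observations. Jewett, Solow, and Saisubramanian (2026) extend guided exploration to conditional and quantified effects. These works do not limit how often the learner may revise its choice of actions.

The closest lower bound for STRIPS is due to Walsh and Littman (2008). They show that general operators cannot be learned efficiently from raw experience, although they can be with bounded preconditions or a teacher. Their hardness affects fully adaptive learners too, whereas our domains are easy for such learners. Mehta, Tadepalli, and Fern (2011) give polynomial upper bounds on planning attempts for learners that design their own problems. Timperi, LaValle, and LaValle (2024) study single action sequences that solve many planning problems. We know of no earlier tight trade-off between rounds and actions for learning action models.

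Limited adaptivity has been studied in other models. Fischlin (2001) separates consecutive numbers of query rounds under a cryptographic assumption. Huang et al. (2022) prove that linear MDPs with dimension $d$ and horizon $H$ can require $\Omega(H/\lceil\log_d(NH)\rceil)$ deployments of $N$ trajectories each.

We reuse several ideas. Our lower bound is a combination lock (Moore 1956) in which each round advances only a limited distance, as in Huang et al. (2022). Its controller uses the encoding of Turing machines by Bylander (1994). Our upper bound shrinks a version space (Mitchell 1982) by a fixed factor per round, in the spirit of halving (Littlestone 1988). The new ingredients are a weight that improves on counting hypotheses, and a STRIPS lock that matches this weight for every ratio $r/m$ in our range.

## Problem

The agent knows finite sets of predicates, operator names and constants. The *candidate atoms* of an operator are the atoms over its parameters. There are $m$ operators, each with at most $n$ candidate atoms, where $n,m\ge1$. A *domain* assigns to every operator $op$ sets $\mathsf{pre}(op)$, $\mathsf{eff}^+(op)$ and $\mathsf{eff}^-(op)$ of candidate atoms, the last two being disjoint. Operators are grounded with distinct constants, so distinct candidate atoms have distinct groundings. A domain is *propositional* if all arities are zero.

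An *environment* consists of a domain, called the ground-truth model (GTM), and an initial state. Attempting a ground action $a$ in state $s$ succeeds if $\mathsf{pre}(a)\subseteq s$, and leads to $(s\cup\mathsf{eff}^+(a))\setminus\mathsf{eff}^-(a)$. Otherwise it fails and leaves $s$ unchanged. The agent observes all states, successes and failures. Every attempt counts as an action, and no reset is provided.

**Definition 1 (Solution).** *A learner* solves *an environment if it stops in a state $s_f$ and returns a domain that has the same executable actions and successors as the GTM in every state reachable from $s_f$ in the GTM.*

This is equivalent to approximating the GTM both correctly and integrally from $s_f$, in the sense of Lamanna et al. (2021, Definitions 5 and 6). Their two conditions give equal executability and both inclusions between successors. Induction on plan length then identifies the reachable states.

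**Definition 2 (Rounds).** *In a* round*, the learner chooses a finite action sequence from its past observations and attempts the actions in order. It observes every result, and may end the round early. An* $r$-round learner *uses at most $r$ rounds.*

OLAM uses one round per plan. Uniformly random exploration uses a single round.

We study two classes of domains together. The class $\mathcal D_2$ contains all domains. The class $\mathcal D_1$ contains those with $\mathsf{eff}^-(op)\subseteq\mathsf{pre}(op)$, an assumption evaluated in the experiments on OLAM. Fix $c\in\{1,2\}$.

**Definition 3 (Price).** *A family $\mathcal F$ of environments over the same predicates, operators and constants is* closed *if replacing an initial state by a state reachable from it never leaves $\mathcal F$. Let $T_r(\mathcal F)$ be the least worst-case number of actions of a deterministic $r$-round learner that solves all of $\mathcal F$. Define $T_\infty(\mathcal F)$ likewise with unlimited rounds. Then $\mathrm{Price}_c(n,m,r)$ is the supremum of $T_r(\mathcal F)/T_\infty(\mathcal F)$ over closed families with domains in $\mathcal D_c$ and $T_\infty(\mathcal F)\ge1$.*

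Logarithms are in base 2, and $H$ is the binary entropy function. For $0\le x\le\bar\alpha:=c/(3+c)$, let
$$\psi(x)=x\log c+(1-x)\log3,\qquad \varphi(x)=H(x)+\psi(x).$$
On this interval, $\psi$ decreases and exceeds $1.18$, while $\varphi$ increases from $\log3$ to $\log(3+c)$.

**Definition 4 (Base).** *Let $\alpha$ be the largest $x\in[0,\bar\alpha]$ such that $(r/m)H(x)\le\varphi(x)$. The* base *is $\theta=2^{\varphi(\alpha)}$.*

The function $\varphi/H=1+\psi/H$ decreases from infinity. Hence $\alpha>0$, and $(r/m)H(\alpha)=\varphi(\alpha)$ whenever $\alpha<\bar\alpha$. Also, $\theta=3+c$ exactly when $r/m\le\log(3+c)/H(\bar\alpha)$. This threshold is $2.391\ldots$ for $c=2$ and $2.465\ldots$ for $c=1$.

| $r/m$ | $\le2.39$ | 3 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\mathcal D_2$ | 5 | 4.59 | 3.80 | 3.35 | 3.03 | 3 |
| $\mathcal D_1$ | 4 | 3.93 | 3.58 | 3.29 | 3.03 | 3 |

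Table 1: Rounded values of the base $\theta$.

## Learning algorithm

A candidate atom has *rank* 0 if it is a precondition, rank 2 if it is a positive effect but not a precondition, and rank 1 otherwise. Its *type* consists of its rank and whether it is deleted. In $\mathcal D_c$, deleted atoms have rank less than $c$, so there are $3+c$ types. The vector of types determines the behaviour of an operator.

A *history* is a finite record of states, attempts and results that some domain in $\mathcal D_c$ can produce. Let $V_{op}(h)$ be the set of type vectors consistent with all attempts of $op$ in history $h$. Put
$$W=\theta^n,\qquad B=\theta^{nm/r}.$$
If $\alpha<\bar\alpha$, an operator is *open* in $h$ when it has succeeded at least once in $h$. If $\alpha=\bar\alpha$, all operators are always open. The *weight* of $h$ is
$$w(h)=\prod_{op\text{ open}}|V_{op}(h)|\ \prod_{op\text{ not open}}W .$$
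When $\alpha<\bar\alpha$, an untried operator with $n$ candidate atoms thus weighs less than its number of possible behaviours.

Let $A$ be a deterministic learner and let $T\ge1$. We make $A$ stop, with an arbitrary output, if it would exceed $T$ actions. A history is *settled* if some contiguous part of it is a complete run of $A$, started afresh in the first state of that part.

Let $h_0$ be the history at the beginning of a round. An extension $h$ of $h_0$ is *heavy* if $w(h)\ge w(h_0)/B$. It is *live* if it is heavy and not settled. A *$\pi$-outcome* is a history that extends $h_0$ by attempting exactly the sequence $\pi$.

Algorithm 1 builds the sequence for the round without interacting with the environment.

**Algorithm 1** NextRound$(h_0,A)$

```
 1: π ← empty sequence
 2: while there is a live π-outcome h do
 3:    start a fresh copy of A in the last state of h
 4:    loop
 5:       a ← next action of A
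 6:       append a to π
 7:       if some one-step extension h' of h by a is live then
 8:          h ← h', and give its last observation to A
 9:       else
10:          record h and leave the inner loop
11: return π
```

The complete learner attempts the whole returned sequence, and repeats until its actual history is settled. It then returns the output of a complete run of $A$ contained in that history.

## Correctness and number of actions

**Lemma 1.** *Suppose that $h$ contains a successful execution of $op$. Let $d$ be the number of candidate atoms whose groundings are not true both before and after it. Then $|V_{op}(h)|\le c^d3^{n-d}$, and every vector in $V_{op}(h)$ deletes at most $d$ atoms.*

*Proof.* An atom that stays true is not deleted, which leaves at most three types. An atom that becomes false is deleted, which leaves at most $c$. An atom that becomes true has rank 2, which leaves one. An atom that stays false has rank 1, which leaves at most $c$. □

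Since $W\ge3^n$, weights never increase along a history. Thus $1\le w(h)\le W^m=B^r$, and a history that is not live has no live extension.

Two histories *conflict* if they agree up to some point, and then attempt the same action with different results.

**Lemma 2.** *A set of pairwise conflicting heavy extensions of $h_0$ has at most $(m+1)B$ elements.*

*Proof.* Define the *box* of $h$ as the Cartesian product of the sets $V_{op}(h)$ over its open operators. Let $P$ be the size of the box of $h_0$.

Conflicting histories with the same open operators have disjoint boxes. Indeed, the operator on which they diverge succeeds in at least one of them, so it is open. No type vector explains both results.

Consider first the heavy extensions that open no new operator. Their boxes have size at least $P/B$ and lie in the box of $h_0$. The set therefore contains at most $B$ of them. This proves the lemma when $\alpha=\bar\alpha$.

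Suppose now that $\alpha<\bar\alpha$. Then
$$B=2^{nH(\alpha)},\qquad W/B=c^{\alpha n}3^{(1-\alpha)n}.$$
Opening two or more operators multiplies the weight by at most
$$(3^n/W)^2=2^{-2n(H(\alpha)-\alpha\log(3/c))}<1/B.$$
For the last inequality, note that $H(x)/x$ decreases, and that at $\bar\alpha$ it exceeds $2\log(3/c)$. The values are $2.42\ldots>1.17$ for $c=2$, and $3.24\ldots>3.17$ for $c=1$. Hence a heavy extension opens at most one new operator.

Fix $op$, and let $h$ be a heavy extension that opens it. The other factors of the weight have not increased, so $|V_{op}(h)|\ge W/B$. By Lemma 1, $c^d3^{n-d}\ge W/B$, which gives $d\le\alpha n$. Thus $V_{op}(h)$ lies in the set $U$ of type vectors that delete at most $\alpha n$ atoms. Taking $\zeta=3\alpha/(c(1-\alpha))\le1$, we obtain
$$|U|\le\sum_{d\le\alpha n}\binom nd c^d3^{n-d}\le\zeta^{-\alpha n}(3+c\zeta)^n=W.$$
The boxes of these extensions have size at least $WP/B$. They all lie in the product of $U$ with the box of $h_0$, which has size at most $WP$. So there are at most $B$ of them for each of the $m$ choices of $op$. □

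**Lemma 3.** *Algorithm 1 returns a sequence $\pi$ of length at most $(m+1)BT$ that has no live outcome.*

*Proof.* While $h$ is live, the current copy of $A$ has not stopped, so line 5 is well defined. Each execution of the inner loop appends at most $T$ actions and records one live history.

Let $h$ be recorded before $h''$. Both follow prefixes of $\pi$, and $h''$ is longer. No extension of $h$ by the next action of $\pi$ is live, so $h''$ does not extend $h$. Therefore they conflict. By Lemma 2, at most $(m+1)B$ histories are recorded. The exit condition at line 2 gives the last claim. □

**Theorem 1 (Upper bound).** *For every deterministic learner $A$ and all integers $T,r\ge1$, there is a deterministic $r$-round learner with the following property. If an environment has its GTM in $\mathcal D_c$, and $A$ solves it within $T$ actions from every reachable state, then the new learner solves it within*
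$$r(m+1)\,\theta^{nm/r}\,T$$
*actions.*

*Proof.* By Lemma 3, a round either settles the actual history or divides its weight by more than $B$. The weight starts at no more than $B^r$ and is never below 1. Hence the history is settled within $r$ rounds.

The complete run of $A$ that it contains starts in a reachable state. Its output therefore agrees with the GTM in all states reachable from the end of that run. These include all states reachable from the learner's final state. □

## Hard domains

From now on, $n,m\to\infty$, and $r\ge1$ varies with them so that
$$\log(nm)=o(\min\{n,m,nm/r\}).\tag{1}$$
Fix $0<\varepsilon<1/2$. All claims are for sufficiently large parameters.

We build propositional domains in which most operators store a secret. A small controller asks the agent to state this secret piece by piece. After a wrong answer, the agent can only start again.

### Secrets

Let $\ell=\lceil\log(nm)\rceil$, and let $K$ be an absolute constant chosen below. Let $u$ be the largest multiple of $\ell$ not exceeding $n-K\ell$, and let $v=m-K\ell$. By (1), $uv=(1-o(1))nm$. There are *data atoms* $p_1,\dots,p_u$, whose indices are divided into consecutive *groups* of size $\ell$. There are *secret operators* $g_1,\dots,g_v$.

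Choose $\alpha'\in(0,\alpha)$ with $H(\alpha')=(1-\varepsilon)H(\alpha)$, and put
$$k=\lfloor\alpha'\ell\rfloor,\qquad b=\varphi(\alpha)\,nm/r,\qquad\beta=\lceil(1-\varepsilon)b\rceil .$$
Let $Z$ be a largest subset of $\{0,\dots,c-1\}^k\times\{0,1,2\}^{\ell-k}$ whose vectors all have the same sum, and call this sum $\sigma$. Then
$$|Z|\ge2^{\ell\psi(k/\ell)}/(2\ell+1).$$

A *secret* assigns a value to each of the following *items*.

1. The *head* of $g_j$ is a set $D_j$ containing exactly $k$ indices from every group. Its *size* is $\lambda=\lfloor(u/\ell)\log\binom\ell k\rfloor$.
2. For each group $I$, the *block* $(j,I)$ is a vector in $Z$. Its *size* is $\gamma=\lfloor\log|Z|\rfloor$. Its first $k$ entries give the ranks $z_{ij}$ for $i\in I\cap D_j$, in increasing order of $i$. Its other entries give the ranks for $i\in I\setminus D_j$ in the same way.

An item of size $t$ has at least $2^t$ values. On the data atoms, $g_j$ requires $p_i$ when $z_{ij}=0$, adds $p_i$ when $z_{ij}=2$, and deletes $p_i$ when $i\in D_j$.

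We divide the items into *stages* $1,\dots,r+1$, independently of their values. Order the heads by $j$, and the blocks by $j$ and then by $I$. Each of the first $r$ stages takes unused heads in order, as long as its total size stays at most $\beta$. It then takes unused blocks in order until its total size is at least $\beta$. Stage $r+1$ takes all remaining heads and then all remaining blocks.

**Lemma 4.** *The stages are well defined, and stage $r+1$ has size at least 2. No block belongs to an earlier stage than its head.*

*Proof.* Definition 4 gives $nH(\alpha)\le b$. Hence
$$\lambda\le uH(k/\ell)\le\min\{u,\beta\}.$$
Since $\psi>1.18$, we have $\ell\le\gamma\le2\ell$. So the blocks of one operator have total size at least $u\ge\lambda$.

Since $\psi$ decreases and exceeds 1,
$$\varphi(\alpha')\ge(1-\varepsilon)H(\alpha)+\psi(\alpha)\ge(1-\varepsilon)\varphi(\alpha)+\varepsilon .$$
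We use $\binom\ell k\ge2^{\ell H(k/\ell)}/(\ell+1)$ and the uniform continuity of $\varphi$. The total size of all items is at least
$$uv\left(\varphi(k/\ell)-O\!\left(\tfrac{\log\ell}{\ell}\right)\right)\ge(1-\varepsilon)rb+(\varepsilon-o(1))nm\ge r(\beta+\gamma)+2,$$
where the last step uses $r\ell=o(nm)$.

Proceed by induction over the first $r$ stages, each of which has size less than $\beta+\gamma$. Suppose that a head remains after the current stage has taken its heads. Then the stage has taken at least one head, because $\lambda\le\beta$, and its size is within $\lambda$ of $\beta$. The blocks of a head it has taken are all unused, and suffice to fill the gap. So the stage is full before it reaches a block whose head is unused.

If no head remains, every block may be used, and the bound on the total size shows that the blocks do not run out. The same bound leaves size at least 2 for the last stage. □

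### Tests

The *commands* are the secret operators and the following operations on data atoms.

- $\mathsf{full}$ adds all data atoms.
- $\mathsf{clear}$ requires and deletes all data atoms.
- $\mathsf{check}$ requires all data atoms and changes none.
- $\mathsf{fill}_{q,e}$, for $1\le q\le\ell$ and $e\in\{0,1\}$, adds every $p_i$ such that the $q$-th binary digit of $i$ is $e$.

Let $F_i$ be the sequence of the $\ell$ fill commands that disagree with the digits of $i$. It adds every data atom except $p_i$, which it leaves unchanged. A *test* is one of the command sequences in Table 2. It *passes* if all its commands succeed.

| Test | Commands | Passes exactly when |
|---|---|---|
| $\mathsf{kept}(i,j)$ | $\mathsf{full},\ g_j,\ F_i,\ \mathsf{check}$ | $i\notin D_j$ |
| $\mathsf{rank}_1(i,j)$ | $\mathsf{full},\ \mathsf{clear},\ F_i,\ g_j$ | $z_{ij}\ge1$ |
| $\mathsf{rank}_2(i,j)$ | $\mathsf{full},\ \mathsf{clear},\ F_i,\ g_j,\ F_i,\ \mathsf{check}$ | $z_{ij}=2$ |

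Table 2: The tests.

These tests give only one-sided information. The fixed size of $D_j$ and the fixed sum $\sigma$ will make them sufficient to verify an item exactly.

### Controller

The controller is a nondeterministic program that processes the items stage by stage.

- For the head of $g_j$, it scans $i=1,\dots,u$, and chooses for each $i$ whether to run $\mathsf{kept}(i,j)$. It proceeds only if it has run exactly $u-ku/\ell$ tests.
- For a block $(j,I)$, it scans $i\in I$, chooses $e_i\in\{0,1,2\}$, and runs $\mathsf{rank}_{e_i}(i,j)$ if $e_i>0$. It proceeds only if $\sum_{i\in I}e_i=\sigma$.

The controller halts if a count is wrong, or after the last stage. In every configuration, including halted ones, it may *abort*. It then calls $\mathsf{full}$, erases its workspace, and returns to its initial configuration.

The program, including the rule that forms the stages, needs a constant number of counters of $O(\ell)$ bits. We implement it by one fixed nondeterministic Turing machine with $O(\ell)$ tape cells and end markers. The integers $u,v,\ell,k,\sigma,\lambda,\gamma,\beta,r$ are stored in a read-only part of the tape. The machine has $Q=2^{O(\ell)}$ configurations.

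To call a command, the machine writes the command's number in a fixed zone of $\ell$ cells and enters a state $\mathsf{call}$. It resumes from a state $\mathsf{ret}$, using a return address kept on the tape. Its only own transitions out of $\mathsf{call}$ are aborts.

We encode the machine with one *control atom* for each machine state, each head position, and each pair of a cell and a symbol. There is one operator for each transition and head position. It requires the relevant state, position and scanned symbol, and replaces those that change. Thus the agent makes the machine's nondeterministic choices.

Each command is also one operator. Besides its data preconditions, it requires $\mathsf{call}$ and its own number in the command zone. Besides its data effects, it replaces $\mathsf{call}$ by $\mathsf{ret}$.

There are $O(\ell)$ control atoms and $O(\ell)$ operators other than the $g_j$, with constants independent of $K$. Choose $K$ so that both numbers are at most $K\ell$. Pad to $n$ atoms and $m$ operators with unused atoms and with operators that have no preconditions or effects.

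The initial state $s_0$ encodes the initial configuration and has all data atoms true. Let $\mathcal F$ be the resulting family of environments, one for each secret. They share $s_0$, and differ only in the data parts of the $g_j$. Their domains belong to $\mathcal D_c$, since only a $g_j$ can delete an atom that it does not require, and it does not do so when $c=1$.

## Optimality

We first show that these environments are easy when replanning is free.

**Lemma 5.** *Every environment in $\mathcal F$ has $(nm)^{O(1)}$ reachable states, and $s_0$ is reachable from each of them.*

*Proof.* The control atoms always encode one of $Q=(nm)^{O(1)}$ configurations. The data atoms are either all true, or have the values produced by a nonempty prefix of a test. Every test starts with $\mathsf{full}$, so for a fixed secret there are $O(uv\ell)$ such valuations. Aborting leads back to $s_0$. □

We recall the facts about OLAM that we need, in the propositional case. Primes denote the GTM. For each action $a$, OLAM maintains sets that satisfy
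$$\mathsf{pre}(a)\supseteq\mathsf{pre}'(a),\qquad \mathsf{eff}^\pm_!(a)\subseteq\mathsf{eff}'^\pm(a)\subseteq\mathsf{eff}^\pm_!(a)\cup\mathsf{eff}^\pm_?(a)\tag{2}$$
(Lamanna et al. 2021, Lemmas 2, 4 and 5). It plans with $\mathsf{pre}$ and $\mathsf{eff}^\pm_!$. It also keeps a collection $\mathsf{pre}_\perp(a)$, which contains $\emptyset$ and receives $\mathsf{pre}(a)\setminus s$ when $a$ fails in $s$.

A pair $(s,a)$, and also its state $s$, is *informative* if one of the following holds:

- $\mathsf{pre}(a)\setminus s\notin\mathsf{pre}_\perp(a)$;
- $\mathsf{pre}(a)\subseteq s$, and either $\mathsf{eff}^+_?(a)\not\subseteq s$ or $\mathsf{eff}^-_?(a)\cap s\ne\emptyset$.

Each iteration plans to an informative pair and attempts its action. A success strictly shrinks $\mathsf{pre}(a)$, $\mathsf{eff}^+_?(a)$ or $\mathsf{eff}^-_?(a)$, and these sets never grow. OLAM stops when no informative state is reachable in its model. It has then solved the environment (their Theorems 3 and 4).

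Below, OLAM always takes a shortest plan to a nearest informative state, with ties broken deterministically.

**Lemma 6.** *In a propositional environment with $N$ reachable states, this version of OLAM attempts at most $5nmN^2$ actions.*

*Proof.* By (2), every transition of the learned model out of a non-informative state is a transition of the GTM. The chosen plan leaves only non-informative states and repeats no state. So it executes as predicted and has at most $N-1$ actions. An iteration therefore costs at most $N$ actions.

At most $3nm$ iterations end in a success. After $a$ fails in $s$, the pair $(s,a)$ is not informative until $\mathsf{pre}(a)$ shrinks. So at most $(n+1)mN$ iterations end in a failure. Altogether there are at most $5nmN$ iterations. □

We now turn to limited replanning. Write a secret as $y=(y_1,\dots,y_{r+1})$, where $y_t$ lists the values of the items in stage $t$.

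**Lemma 7.** *Let two secrets agree on stages $1,\dots,t$. A deterministic learner started in $s_0$ has the same history under both, up to and including the first completion of stage $t$, or throughout if that never happens.*

*Proof.* We use induction on the attempts. Only an attempt of some $g_j$ can depend on the secret, and it fails unless the controller is calling $g_j$. Before stage $t$ is first completed, such a call belongs to a test of an item in a stage at most $t$.

In $\mathsf{kept}(i,j)$, all data atoms are true when $g_j$ is called, so the result depends only on $D_j$. In a rank test, exactly $p_i$ is false, so the result depends only on $D_j$ and $z_{ij}$. By Lemma 4, these values are determined by $y_1,\dots,y_t$. □

A fixed action sequence can still react to the environment, because inapplicable actions are skipped. The next lemma shows that this does not help it to pass a stage.

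**Lemma 8.** *Fix an action sequence $\pi$ and a configuration $q$ at which stage $t$ begins. Let $y$ and $y'$ agree on all earlier stages. Suppose that, under each of them, attempting $\pi$ from a state with configuration $q$ completes stage $t$ before any abort. Then $y_t=y'_t$.*

*Proof.* Call an operator *enabled* if its control preconditions hold. If an enabled operator fails, it is the command being called. The state then cannot change until an abort occurs. So, in both executions, every attempt of an enabled operator succeeds until the stage is completed.

Control preconditions and effects do not depend on the secret. By induction, the two executions therefore follow the same configurations. In particular, they run the same tests, and all these tests pass.

For a head, the tests exhibit $u-|D_j|$ distinct indices outside $D_j$, which determines $D_j$. For a block $(j,I)$, they show that $e_i\le z_{ij}$ for all $i\in I$. Both sides sum to $\sigma$, so $z_{ij}=e_i$ for all $i\in I$. The corresponding head belongs to this stage or an earlier one, so it is the same in both secrets. Hence the block has the same value in both. □

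**Theorem 2 (Lower bound).** *Fix $c\in\{1,2\}$ and $0<\varepsilon<1/2$, and assume (1). For sufficiently large parameters, there is a family $\mathcal F$ of propositional environments with $n$ atoms, $m$ operators and domains in $\mathcal D_c$, such that:*

1. *in each environment, the reachable states are mutually reachable and number $(nm)^{O(1)}$;*
2. *OLAM, with shortest plans to nearest informative states, solves each environment from every reachable state within $(nm)^{O(1)}$ actions;*
3. *every randomized $r$-round learner that attempts at most $L$ actions, and solves each environment with probability at least $1/2$, has*
$$L\ge\theta^{(1-2\varepsilon)nm/r}.$$

*Proof.* Claims 1 and 2 follow from Lemmas 5 and 6.

For claim 3, draw the secret uniformly. The $y_t$ are then independent and uniform. Each of $y_1,\dots,y_r$ has at least $2^\beta$ values, and $y_{r+1}$ has at least four. By averaging, we can fix the learner's random choices so that it succeeds with probability at least $1/2$ over the secret. We may assume that every sequence it chooses has length at most $L$.

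For $1\le t\le r$, let $E_t$ be the event that stage $t$ is completed during the first $t$ rounds. Let $E_0$ be empty. By Lemma 7, the values $y_1,\dots,y_{t-1}$ determine whether $E_{t-1}$ occurs. If it does not, they also determine the sequence $\pi_t$ chosen for round $t$. We take this sequence to be empty if the learner has stopped.

Condition on values of $y_1,\dots,y_{t-1}$ for which $E_{t-1}$ does not occur. If $E_t$ occurs, then stage $t$ is both begun and completed in round $t$, with no abort in between. There are at most $L$ choices for the suffix of $\pi_t$ that remains at this beginning, and at most $Q$ choices for the configuration. By Lemma 8, each choice works for at most one value of $y_t$. Therefore
$$\Pr[E_t\setminus E_{t-1}]\le LQ2^{-\beta},\qquad\text{and so}\qquad\Pr[E_r]\le rLQ2^{-\beta}.$$

Now condition on values of $y_1,\dots,y_r$ for which $E_r$ does not occur. By Lemma 7, the returned model and the final state do not depend on $y_{r+1}$. Suppose that they form a solution for two secrets $y$ and $y'$ with these values.

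The state $s_0$ is reachable from the final state under both secrets. By Definition 1, the two GTMs then have the same executable plans from $s_0$. Answering every item correctly gives a plan that completes all stages under $y$ without an abort. This plan is also executable under $y'$, with the same configurations. Lemma 8 gives $y_{r+1}=y'_{r+1}$. So the conditional probability of success is at most $1/4$.

It follows that $1/2\le rLQ2^{-\beta}+1/4$, that is,
$$L\ge\frac{2^\beta}{4rQ}.$$
By (1), $\log(4rQ)=O(\ell)=o(b)$. Since $\beta\ge(1-\varepsilon)b$, we obtain $L\ge2^{(1-2\varepsilon)b}=\theta^{(1-2\varepsilon)nm/r}$. □

**Theorem 3 (Price of limited replanning).** *Fix $c\in\{1,2\}$, and let $n,m\to\infty$ with $\log(nm)=o(\min\{n,m\})$.*

1. *If $r=o(nm/\log(nm))$, then*
$$\mathrm{Price}_c(n,m,r)=\theta^{(1+o(1))nm/r},$$
*which is superpolynomial in $nm$.*
2. *If $r\ge nm/\log(nm)$, then $\mathrm{Price}_c(n,m,r)\le(nm)^{O(1)}$.*
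3. *If $r=o(m)$, and $\mathcal G$ is the family of all propositional environments with $n$ atoms, $m$ operators and domains in $\mathcal D_c$, then*
$$T_r(\mathcal G)=(3+c)^{(1+o(1))nm/r}.$$

*Proof.* Apply Theorem 1 to an optimal learner with unlimited rounds for a closed family. This gives $\mathrm{Price}_c(n,m,r)\le r(m+1)\theta^{nm/r}$.

In claim 1, condition (1) holds, so $r(m+1)=2^{o(nm/r)}$. For the lower bound, close the family of Theorem 2 under reachable initial states. Its value of $T_\infty$ is positive and polynomial, while $T_r\ge\theta^{(1-2\varepsilon)nm/r}$. Since $\varepsilon$ is arbitrary, claim 1 follows.

For claim 2, use only $\lceil nm/\log(nm)\rceil$ rounds, and recall that $\theta\le5$.

In claim 3, eventually $\theta=3+c$, and Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 to OLAM with $T=5nm4^n$, as provided by Lemma 6. Since $r=o(m)$, we have $r(m+1)T=2^{o(nm/r)}$. □

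For $r=1$, claim 3 gives the length of a shortest universal informative sequence. This is a sequence chosen from the initial state alone, whose trace yields a correct and integral model from the final state in every propositional domain.

## Conclusions

Under condition (1), we have determined the worst-case price of limited replanning up to a factor $1+o(1)$ in the exponent. The guarantee of OLAM can be obtained in $O(nm/\log(nm))$ rounds with polynomial overhead in actions. With asymptotically fewer rounds this is impossible, even on domains that OLAM learns with polynomially many actions. Assuming that negative effects are preconditions lowers the base from 5 to 4 when rounds are scarce, and this advantage disappears as $r/m$ grows.

The results concern actions rather than running time, and Algorithm 1 may need exponential computation. The hard domains are synthetic and have long preconditions. The trade-off for operators with few preconditions, and for learners that run in polynomial time apart from their planner calls, remains open.
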